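# Many Holes, Many Chains: Projective Lower Bounds for Lattices and Information Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdmann showed that if the proper part of a finite lattice has homology in dimension $k$, then it has at least $n!$ maximal chains of length at least $k$, where $n=k+2$. We give bounds that grow with the $k$-th reduced Betti number $\beta$, over any field.

Suppose first that $k$ is the top dimension. If $\beta\ge q^{\binom n2}$ for a real number $q\ge 64$, then there are at least
$$[n]_q!=\prod_{m=1}^n(1+q+\dots+q^{m-1})$$
such chains. This bound is attained for every prime power $q$. Among graded lattices, only projective geometries attain it. Still in the top dimension, but for every $\beta$, there are at least $n!\sqrt\beta$ such chains.

In an arbitrary dimension $k$, there are at least $n!\,\beta^{1/n}$ such chains, a statement that contains Erdmann's theorem. In that generality we also determine, for fixed $k$ and large $\beta$, how far the number of chains must exceed $\beta$, up to a factor $\sqrt e+o(1)$.

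## 1 Introduction

An individual who discloses attributes one at a time moves an observer down a chain in a lattice of candidate sets. Long maximal chains represent slow ways of being identified. We ask how many such chains the topology of the lattice forces.

The relevant history includes the following:

- **Elements.** Meshulam [10] proved that a lattice whose proper part has homology in dimension $n-2$ has at least $2^n$ elements.
- **Flags.** Athanasiadis [2] proved that the Boolean lattice minimizes the flag $f$-vector among graded lattices of rank $n$ with nonzero top homology. In particular, such lattices have at least $n!$ maximal chains.
- **Many Maximal Chains.** Erdmann [8, Theorem 26] obtained $n!$ long maximal chains from homology in dimension $n-2$, without assuming that this dimension is the top one. He used the result to bound the number of ways to defer identification.
- **Betti numbers.** The preceding results use only the existence of a hole. Chong and Nevo [7, Theorem 1.5] counted holes: an $(n-2)$-dimensional flag complex with top Betti number $\beta$ has at least $(1+\beta^{1/(n-1)})^{n-1}$ top faces. This applies to order complexes, but does not use joins or meets.
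- **Girth six.** A lattice of length three is essentially a bipartite graph without four-cycles. There the Moore bound for irregular graphs [1] shows that projective planes are extremal.

Our main result, Theorem 1, shows that projective geometries are extremal in every rank, for top-dimensional homology and order $q\ge64$. Theorem 2 gives a bound for every value of the top Betti number. Theorem 3 strengthens Erdmann's theorem under its original hypotheses. We do not obtain the exact projective bound for $1<q<64$, or below the top dimension.

## 2 Outline

### Main Narrative

- **3:** Assumptions and a motivating example.
- **4:** The three theorems.
- **5:** Consequences for attribute release.
- **6:** Remaining questions.

### Appendices

- **A:** Tools for splitting spaces of top-dimensional cycles.
- **B:** Proof of Theorem 2.
- **C:** An entropy inequality.
- **D:** Proof of Theorem 1.
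- **E:** Proof of Theorem 3.

### List of Primary Symbols

| Symbol | Meaning |
|---|---|
| $\overline L$ | proper part $L\setminus\{\hat0,\hat1\}$ of a lattice $L$ |
| $\Delta(P)$ | order complex of a poset $P$ |
| $\beta_m(L)$ | $\dim\widetilde H_{m-2}(\Delta(\overline L);\mathbb F)$ |
| $N_m(L)$ | number of maximal chains of $L$ of length at least $m$ |
| $[m]_q$ or $[m]$ | $1+q+\dots+q^{m-1}$ |
| $[m]_q!$ or $[m]!$ | $[1][2]\cdots[m]$ |
| $d_m$ | $\binom m2$ |

## 3 Holes and Chains

### 3.1 Assumptions

All posets are finite, $\mathbb F$ is an arbitrary field, and logarithms are natural. The length of a chain is its cardinality minus one. Atoms and coatoms of $L$ are the minimal and maximal elements of $\overline L$.

Following [8], a poset $P$ is *almost a join-based lattice* if adjoining a new top and a new bottom produces a lattice $L$. Given such a $P$ and an integer $k\ge0$, we write
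$$n=k+2,\qquad \beta=\beta_n(L),\qquad N=N_n(L).$$
Thus $\beta$ is the $k$-th reduced Betti number of $P$, and $N$ counts the maximal chains of $P$ of length at least $k$.

### 3.2 An Example: Projective Space

The subspace lattice of a projective geometry of rank $n$ and order $q$ has
$$\beta=q^{d_n},\qquad N=[n]_q!.$$
The first formula follows from Folkman's theorem [9] and the usual value of the Möbius function. For $n=4$ we have $\beta=q^6$ and
$$N=q^6+3q^5+5q^4+6q^3+5q^2+3q+1.$$
For this lattice, [8] guarantees $24$ chains and [7] guarantees $q^6+3q^4+3q^2+1$. When $q\ge64$, Theorem 1 guarantees all $N$ of them from the length and the Betti number alone.

## 4 Betti Numbers are Lower Bounds for Chains

### 4.1 Holes of Top Dimension

**Theorem 1 (Projective Bound).** *Let $P$ be almost a join-based lattice, of length at most $k$. Let $q\ge64$ be real and suppose $\beta\ge q^{d_n}$. Then*
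$$N\ \ge\ [n]_q!.$$
*If moreover all maximal chains of $P$ have length $k$, then equality holds precisely when $L$ is the subspace lattice of a projective geometry of rank $n$ and order $q$.*

**Theorem 2 (Square-Root Bound).** *Let $P$ be almost a join-based lattice, of length at most $k$. Then $N\ge n!\sqrt\beta$.*

**Comments:** (a) The threshold $64$ is independent of $k$ and of the field. (b) The case $k=1$ of Theorem 1 is essentially the Moore bound, so the new cases are $k\ge2$. (c) If $\beta=q^{d_n}$, then $n!\sqrt\beta$ and $[n]_q!$ agree to first order at $q=1$.

### 4.2 Holes of Any Dimension

**Theorem 3 (More Maximal Chains).** *Let $P$ be almost a join-based lattice, of any length, and suppose $\beta\ge1$. Then:*

*(a)* $\ N\ge n!\,\beta^{1/n}$.

*(b)* $\ \beta\le N\big(1-e^{-1/2}N^{-1/d_n}\big)^{n-1}$.

**Interpretation:** If $\widetilde H_k(\Delta(P);\mathbb Z)\ne0$, then $\beta\ge1$ over some prime field. So (a) contains [8, Theorem 26], and it is strictly stronger whenever $\beta\ge2$.

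For fixed $n$ and $\beta\to\infty$, part (b) gives
$$N-\beta\ \ge\ (e^{-1/2}-o(1))\,(n-1)\,\beta^{1-1/d_n}.$$
Projective geometries have $N-\beta=(1+o(1))(n-1)\beta^{1-1/d_n}$. The exponent is therefore optimal, and the constant is within a factor $\sqrt e$ of optimal.

## 5 Privacy Implications

Let $R$ be a relation between individuals $X$ and attributes $Y$. A *candidate set* consists of all individuals who have some given set of attributes. Candidate sets form a lattice under inclusion, the Galois lattice of [8]. A sequence of attributes is *informative* if each attribute strictly shrinks the current candidate set, starting from $X$. Call the resulting chain of candidate sets its *history*.

**Corollary 4 (Many Holes Defer Recognition).** *Let $\sigma\ne X$ be a candidate set, and let $P$ consist of the candidate sets strictly between $\sigma$ and $X$. Then informative sequences of length at least $k+2$ that end at $\sigma$ have at least $N$ different histories. The lower bounds of Theorems 1–3 therefore apply to the number of histories, under their respective hypotheses on $P$.*

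*Proof.* We use the construction of [8, Lemma 21]. Given a maximal chain $X=\sigma_0\supsetneq\dots\supsetneq\sigma_\ell=\sigma$, release at step $i$ an attribute common to $\sigma_i$ but not to $\sigma_{i-1}$. By maximality, the candidate set after that step is $\sigma_i$. ∎

The projective bound is sharp here too. Take the points of a projective geometry as individuals and its hyperplanes as attributes. Add one individual who has every attribute, and let $\sigma$ consist of that individual.

## 6 Future Thoughts

We expect the inequality of Theorem 1 to hold for all real $q\ge1$. The constant $64$ comes from error estimates in Appendix C and has not been optimized.

It is also natural to ask whether the length hypothesis in Theorems 1 and 2 can be dropped. Our proofs use it through Lemma 5: in the top dimension, a cycle supported on a contractible subposet is zero. In lower dimensions it is merely a boundary.

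## A Basic Tools

Let $L$ be a lattice of length at most $m$. A *flag* is a chain $\hat0<x_1<\dots<x_{m-1}<\hat1$, so there are $N_m(L)$ flags. Let $Z_m(L)$ be the space of $\mathbb F$-valued functions on flags whose sum over any one $x_i$, with the other entries fixed, is zero. In particular $Z_1(L)=\mathbb F$.

An element has the same position in all flags containing it. Hence $Z_m(L)$ is the space of reduced $(m-2)$-cycles of $\Delta(\overline L)$, and its dimension is $\beta_m(L)$.

**Lemma 5 (Cones).** *Let $m\ge2$ and $z\in Z_m(L)$. Then $z=0$ in either of these cases:*

*(i) For some $c>\hat0$, every flag in the support of $z$ has $x_{m-1}\ge c$.*

*(ii) For some $c<\hat1$, every flag in the support of $z$ has $x_1\le c$.*

*Proof.* In (i) we may assume $c<\hat1$. The support lies in $\{u\in\overline L: u\vee c<\hat1\}$, which is contractible by the homotopies $u\le u\vee c\ge c$. A contractible complex of dimension at most $m-2$ has no nonzero reduced $(m-2)$-cycle. Case (ii) is dual. ∎

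For an atom $a$, restricting $z$ to the flags with $x_1=a$ gives $z_a\in Z_{m-1}([a,\hat1])$. Similarly, a coatom $x$ gives $z^x\in Z_{m-1}([\hat0,x])$.

**Definition 6 (System).** A *system of rank $m\ge2$* is a lattice $L$ of length at most $m$, together with a subspace $U_a\subseteq Z_{m-1}([a,\hat1])$ for each atom $a$. For a system we write
$$K=\{z\in Z_m(L): z_a\in U_a\text{ for all }a\},$$
$$\beta=\dim K,\qquad b_a=\dim U_a,\qquad B=\sum_ab_a,\qquad N=N_m(L).$$
The *full system* has $U_a=Z_{m-1}([a,\hat1])$ for all $a$, and so has $\beta=\beta_m(L)$.

Always $\beta\le B\le N$. In rank two, each $b_a$ is $0$ or $1$, and $\beta=B-1$ if $B>0$.

**Lemma 7 (Splitting).** *Consider a system of rank $m\ge3$.*

*(a) For every coatom $x$, we have $\beta\le\sum_{a\not\le x}b_a$.*

*(b) Fix an atom $a_0$. For the coatoms $x\not\ge a_0$, there are systems of rank $m-1$ on the intervals $[\hat0,x]$, whose parameters satisfy*
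$$\beta\le\sum_{x\not\ge a_0}\beta^x,\qquad\sum_{x\not\ge a_0}b_a^x=b_a\quad(a\ne a_0).$$
*Here $b_a^x=0$ unless $a<x$. In particular, $b_{a_0}^x=0$.*

*Proof.* (a) By Lemma 5(ii), the map $K\to\bigoplus_{a\not\le x}U_a$ is injective.

(b) Order the coatoms so that those above $a_0$ come first. Filter $K$ and each $U_a$ by the last coatom occurring in the support. For $a<x$, put
$$U_a^x=\{w^x: w\in U_a,\ w\text{ vanishes on all flags whose coatom comes after }x\}.$$
These spaces are the successive quotients of the filtration of $U_a$, so their dimensions sum to $b_a$.

Suppose $a\ne a_0$ and $x\ge a_0$. Every coatom in the support of such a $w$ then lies above $a\vee a_0>a$. Lemma 5(i), applied in $[a,\hat1]$, gives $U_a^x=0$. This proves the equality.

If $z\in K$ vanishes after $x$, then $(z^x)_a=(z_a)^x\in U_a^x$ for every atom $a<x$. So the quotient of $K$ at $x$ has dimension at most $\beta^x$. When $x\ge a_0$, that quotient is zero by Lemma 5(i). This proves the inequality. ∎

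**Comment:** Part (a) is a form of Björner–Walker complementation [5], and a qualitative version appears in [2]. Starting a decomposition with the star of one vertex is also the method of [7]. Part (b) additionally tracks the dimension contributed by each atom.

## B Square Roots

**Lemma 8.** *Every system of rank $m$ satisfies $\sum_a\sqrt{b_a}\ge m\sqrt\beta$.*

*Proof.* We may assume $\beta>0$. The proof is by induction on $m$. For $m=2$ the claim is $B\ge2\sqrt{B-1}$.

Let $m\ge3$. Put $s_a=\sqrt{b_a}$ and $S=\sum_as_a$. Choose $a_0$ with $s=s_{a_0}$ as large as possible. By Lemma 7(a), $\beta\le s\sum_{a\not\le x}s_a$ for every coatom $x$. Hence
$$\sum_{a\le x}s_a\le S-\beta/s,\qquad\text{and also}\qquad \beta\le S^2.$$
Split at $a_0$ by Lemma 7(b). Induction and Cauchy–Schwarz give
$$(m-1)^2\beta^x\le\Big(\sum_a\sqrt{b_a^x}\Big)^2\le(S-\beta/s)\sum_{a:\,s_a>0}\frac{b_a^x}{s_a}.$$
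Summing over $x\not\ge a_0$ and using $s+\beta/s\ge2\sqrt\beta$, we obtain
$$(m-1)^2\beta\le(S-\beta/s)(S-s)\le(S-\sqrt\beta)^2.$$
Taking square roots finishes the proof. ∎

**Proof of Theorem 2.** For $n=2$, the claim follows from $N=\beta+1$ when $\beta>0$. For $n\ge3$, induction and Lemma 8 for the full system give
$$N=\sum_aN_{n-1}([a,\hat1])\ge(n-1)!\sum_a\sqrt{b_a}\ge n!\sqrt\beta.\qquad∎$$

## C An Entropy Inequality

Throughout this appendix, $q\ge64$ and $0\le\xi\le0.54\,q$. We will choose $\xi$ in Appendix D.

### C.1 Constants

Define
$$\rho_m=\frac{q^{m-1}}{[m]},\qquad F_m=\frac{[m]!}{q^{d_m}}=\prod_{i=1}^m\rho_i^{-1},$$
and, for $m\ge2$,
$$r_m=1-\rho_m=\frac{[m-1]}{[m]},\qquad Q_m=\frac{\rho_m}{r_m},\qquad y_m=\frac1{[m]-1}.$$
Then
$$\rho_m=\rho_{m-1}\Big(1-\frac1{[m]}\Big),\qquad\rho_m^{-1}\le\frac q{q-1},\qquad q-1\le Q_m\le q,\qquad y_m\le q^{1-m}.$$

Set $\kappa_2=1$ and $\omega_2=q$. For $m\ge3$, set
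$$\kappa_m=\kappa_{m-1}+(\omega_{m-1}-\xi)y_m,\qquad\omega_m=\omega_{m-1}+Q_m\kappa_{m-1}-\xi.\tag{1}$$
Induction shows that both sequences increase and that
$$1\le\kappa_m\le1.02,\qquad\omega_m-\xi\ge0.44(m-1)q,\qquad q\le\omega_m\le(m-1)q\kappa_m.\tag{2}$$
Indeed, each increment of $\omega$ lies between $0.46q-1\ge0.44q$ and $q\kappa_{m-1}$. Consequently $\kappa_m\le\kappa_{m-1}\big(1+(m-2)q^{2-m}\big)$, which gives $\kappa_m\le\exp\big(q/(q-1)^2\big)<1.02$.

### C.2 The Inequality

Given a system of rank $m$ with $B>0$, define a probability distribution on atoms by $\nu(a)=b_a/B$. Let $H=-\sum_a\nu(a)\log\nu(a)$ be its entropy. Put
$$\chi=\log\frac N{BF_{m-1}},\qquad h=H-\log[m],\qquad v=\frac\beta{B\rho_m}.$$
The full system of a projective geometry of order $q$ has $\chi=h=0$ and $v=1$.

**Lemma 9 (Entropy Inequality).** *Every system of rank $m\ge2$ with $B>0$ satisfies*
$$D:=\xi\chi+\kappa_mh+\omega_m(1-v)\ \ge\ 0.$$

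*Proof.* The proof is by induction on $m$. For $m=2$, we have $\chi\ge0$, $H=\log B$ and $\beta=B-1$. Therefore $D\ge h+e^{-h}-1\ge0$.

Let $m\ge3$. Write $\kappa=\kappa_{m-1}$, $\omega=\omega_{m-1}$ and $u=1-v$.

**I. Extreme cases.** From $\beta\le B\le N$ and $H\ge0$ we get
$$\xi\chi\ge-\frac{\xi(m-2)}{q-1}\ge-0.55(m-1),\qquad u\ge-\frac1{q-1},\qquad h\ge-\log[m].$$
Also $\log[m]\le(m-1)\log(q+1)\le0.066(m-1)q$.

If $u\ge0.2$, then (2) gives
$$D\ge(m-1)(-0.55-1.02\cdot0.066q+0.088q)>0.$$
If $h\ge1.6(m-1)$, then (2) gives
$$D\ge\kappa_m(m-1)\Big(1.6-0.55-\frac q{q-1}\Big)>0.$$
We may therefore assume that
$$u<0.2,\qquad H\le(m-1)(0.066q+1.6).\tag{3}$$

For a coatom $x$, write $\nu(x)=\sum_{a\le x}\nu(a)$. Since $v>0$, Lemma 7(a) gives
$$\nu(x)\le1-v\rho_m=r_m(1+Q_mu)<1.\tag{4}$$
In particular, no atom has mass $1$, and $H>0$.

**II. Splitting at one atom.** Fix $a_0$ with $p=\nu(a_0)>0$, and apply Lemma 7(b). A superscript $x$ marks the parameters of the system on $[\hat0,x]$. For every coatom, write $N^x=N_{m-1}([\hat0,x])$.

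The numbers $B^x$ sum to $(1-p)B$. Let $\langle\cdot\rangle$ denote the average over $x\not\ge a_0$ with weights $B^x/((1-p)B)$. Systems with $B^x=0$ have $\beta^x=0$ and are omitted from this average. Define
$$M=\sum_{x\not\ge a_0}\frac{N^x}{1-\nu(x)},\qquad\eta=\frac{p-1/[m]}{1-p},\qquad\tau=H+\log p.$$
Observe that $(1-p)\rho_{m-1}=\rho_m/(1+\eta)$. We claim that
$$\begin{aligned}
\langle\chi^x\rangle&\le\log\frac M{BF_{m-1}}+\eta+\Big\langle\log\frac{1-\nu(x)}{\rho_m}\Big\rangle,\\
\langle h^x\rangle&\le h+\frac{\tau p}{1-p}+\Big\langle\log\frac{\nu(x)}{r_m}\Big\rangle,\\
\langle v^x\rangle&\ge v(1+\eta).
\end{aligned}\tag{5}$$

For the first line, Jensen's inequality gives
$$\Big\langle\log\frac{N^x}{(1-\nu(x))B^x}\Big\rangle\le\log\frac M{(1-p)B}.$$
Now use $F_{m-2}=F_{m-1}\rho_{m-1}$ and $\log(1+\eta)\le\eta$.

For the second line, nonnegativity of relative entropy gives
$$H^x\le\log\nu(x)-\sum_a\nu^x(a)\log\nu(a).$$
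By Lemma 7(b), $\langle\nu^x\rangle$ is $\nu$ conditioned on $a\ne a_0$. Hence
$$\langle H^x\rangle\le\langle\log\nu(x)\rangle+\frac{H+p\log p}{1-p}=\langle\log\nu(x)\rangle+H+\frac{\tau p}{1-p}.$$

The third line restates $\sum_x\beta^x\ge\beta$.

Next put $\lambda=\kappa-\xi/Q_m\ge0.45$. The function $s\mapsto\log(1-e^s)$ is concave. Its tangent at $s=\log r_m$, followed by (4), gives
$$\xi\log\frac{1-\nu(x)}{\rho_m}+\kappa\log\frac{\nu(x)}{r_m}\le\lambda\log\frac{\nu(x)}{r_m}\le\lambda\log(1+Q_mu).$$
The function $\psi(t)=t-\log(1+t)$ increases as $t$ moves away from $0$. Since $Q_m\ge1$ and $u<0.2$, we have $\psi(Q_mu)\ge\psi(u)\ge u^2/3$. So, by (1),
$$\lambda\log(1+Q_mu)\le(\omega_m-\omega)u-0.15u^2.$$

The induction hypothesis says that $\langle\xi\chi^x+\kappa h^x+\omega(1-v^x)\rangle\ge0$. With $W=\omega v-\xi$, the preceding estimates yield
$$0\le\xi\log\frac M{BF_{m-1}}+\kappa h+\omega_mu-0.15u^2+\frac{\kappa\tau p}{1-p}-W\eta.\tag{6}$$

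**III. Averaging over the atom.** Now choose $a_0$ at random according to $\nu$. Then $\mathbb EM=N$, so $\mathbb E\log M\le\log N$. Also $\mathbb E\tau=0$ and $p/(1-p)=y_m+(1+y_m)\eta$. Thus (6) gives
$$0\le\xi\chi+\kappa h+\omega_mu-0.15u^2+\kappa(1+y_m)\,\mathbb E[\tau\eta]-W\,\mathbb E\eta.\tag{7}$$

For every real $t$,
$$t(e^t-1)\le(2+\max(t,0))(e^t-1-t).$$
For $t\ge0$ this says $e^t\ge1+t+t^2/2$. For $t\le0$ it says $(2-t)e^t\ge2+t$, which holds because the difference of the two sides is nonincreasing and vanishes at $0$.

As a function of $\tau$,
$$\eta=-\frac1{[m]}+\Big(1-\frac1{[m]}\Big)\sum_{j\ge1}e^{-jH}e^{j\tau}.$$
Let $\eta_0$ be its value at $\tau=0$. Convexity gives $\mathbb E\eta\ge\eta_0$. Apply the preceding inequality with $t=j\tau$, divide by $j$, and use $\tau\le H$ and $\mathbb E\tau=0$. Summing the series gives
$$\mathbb E[\tau\eta]\le(2+H)(\mathbb E\eta-\eta_0).$$
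By (2), (3), and $m-1\le2(m-2)$,
$$\kappa(1+y_m)(2+H)\le1.03(m-2)(5.2+0.132q)\le0.23(m-2)q,$$
whereas
$$W=v(\omega-\xi)-u\xi\ge0.352(m-2)q-0.108q\ge0.24(m-2)q.$$
So the last two terms of (7) sum to at most $-W\eta_0$.

**IV. The remaining error.** Put $\varphi=e^{-h}-1+h\ge0$. Whichever sign its numerator has,
$$\eta_0=\frac{e^{-H}-1/[m]}{1-e^{-H}}\ge\frac{e^{-H}-1/[m]}{1-1/[m]}=y_m(\varphi-h).$$
Furthermore $W=(\omega-\xi)-\omega u$, and $W\ge(0.8-0.54)\omega\ge\omega/4$. Using (1), inequality (7) now becomes
$$0\le D-0.15u^2+\omega y_m\Big(-uh-\frac\varphi4\Big).$$
Since $4u>-1$, maximizing over $h$ gives
$$-uh-\frac\varphi4\le\frac{(1+4u)\log(1+4u)-4u}4\le4u^2.$$
Finally, $\omega y_m\le1.02(m-2)q^{2-m}\le1.02/q<0.016$. Hence $D\ge(0.15-0.064)u^2\ge0$. ∎

## D The Projective Bound

Fix $q\ge64$. Define
$$\mu_m=\frac{d\log\rho_m}{d\log q}=\frac{\sum_{j=0}^{m-1}jq^{-j}}{\sum_{j=0}^{m-1}q^{-j}},\qquad\varepsilon_m=\sum_{i=2}^m\mu_i,\qquad\delta_m=\frac{\varepsilon_m}{d_m}\quad(m\ge2),$$
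with $\varepsilon_1=0$. For $m\ge2$ we have $1/(q+1)\le\mu_m\le1/(q-1)$.

### D.1 Choosing the Parameter

**Lemma 10.** *For each $n\ge3$, there is a $\xi\in[0,0.54q]$ such that*
$$\kappa_n+\omega_n=\frac{\kappa_n}{\delta_{n-1}}+\xi\qquad\text{and}\qquad\delta_n=\frac{\kappa_n}{\kappa_n+\omega_n}.$$

*Proof.* The bounds on $\mu_i$ give
$$\frac{(n-1)(q-1)}2\le\frac1{\delta_{n-1}}\le\frac{(n-1)(q+1)}2.$$
Consider $\omega_n-\xi-\kappa_n(1/\delta_{n-1}-1)$ as a continuous function of $\xi$. At $\xi=0$ it is positive, since $\omega_n\ge(n-1)(q-1)$ and $\kappa_n\le1.02$. At $\xi=0.54q$ it is negative, since
$$\omega_n-\xi\le0.48(n-1)q<\frac{(n-1)(q-2)}2\le\frac1{\delta_{n-1}}-1.$$
A zero of this function gives the first identity.

For the second, put $\alpha_m=m-1-\mu_m=d\log[m]/d\log q$. Logarithmic differentiation of $\rho_m=\rho_{m-1}(1-1/[m])$ and of $1-\rho_m=[m-1]/[m]$ gives
$$\mu_m-\mu_{m-1}=y_m\alpha_m,\qquad\alpha_m-\alpha_{m-1}=Q_m\mu_m.$$
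We claim that $\kappa_m\alpha_m=\omega_m\mu_m+\xi\varepsilon_{m-1}$. For $m=2$, both sides equal $q/(q+1)$. Inductively, by (1),
$$\begin{aligned}
\kappa_m\alpha_m&=\kappa_{m-1}(\alpha_{m-1}+Q_m\mu_m)+(\omega_{m-1}-\xi)(\mu_m-\mu_{m-1})\\
&=\omega_m\mu_m+\xi\varepsilon_{m-1}.
\end{aligned}$$
Thus $(\kappa_n+\omega_n)\mu_n=(n-1)\kappa_n-\xi\varepsilon_{n-1}$. The first identity says that $(\kappa_n+\omega_n)\varepsilon_{n-1}=d_{n-1}\kappa_n+\xi\varepsilon_{n-1}$. Adding these gives $(\kappa_n+\omega_n)\varepsilon_n=d_n\kappa_n$. ∎

### D.2 Proof of Theorem 1

**I. The inequality.** We show by induction on $n$ that every lattice of length at most $n$ satisfies
$$N\ \ge\ [n]!\,\big(\beta/q^{d_n}\big)^{1-\delta_n}.\tag{8}$$
This implies the inequality of the theorem. It places no lower bound on $\beta$, so it can be applied to every interval.

We may assume $\beta>0$. For $n=2$, inequality (8) is the weighted AM–GM inequality $\beta+1\ge(q+1)(\beta/q)^{q/(q+1)}$.

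Let $n\ge3$. Take the full system on $L$, and take $\xi$ from Lemma 10. Write $\delta=\delta_{n-1}$ and
$$g=\log\frac B{[n]\,q^{d_{n-1}}},\qquad s=\log\frac\beta{q^{d_n}}.$$
Then $\log v=s-g$ and $\chi+g=\log(N/[n]!)$. Induction and Jensen's inequality give
$$N=\sum_aN_{n-1}([a,\hat1])\ge BF_{n-1}\sum_{a:\,b_a>0}\nu(a)\Big(\frac{b_a}{q^{d_{n-1}}}\Big)^{-\delta}\ge BF_{n-1}\,e^{\delta(h-g)}.\tag{9}$$
Here we used $\sum_a\nu(a)\log b_a=\log B-H$. Hence $h\le g+\chi/\delta$. Also $1-v\le-\log v=g-s$. Lemmas 9 and 10 now give
$$0\le\xi\chi+\kappa_n\Big(g+\frac\chi\delta\Big)+\omega_n(g-s)=(\kappa_n+\omega_n)\big(\chi+g-(1-\delta_n)s\big).\tag{10}$$
This is (8).

**II. Equality.** Projective geometries give equality, by Section 3.2. Conversely, call a graded lattice of rank $n\ge2$ *extremal* if $\beta\ge q^{d_n}$ and $N=[n]!$. An extremal lattice of rank two has $q+1$ atoms.

Let $L$ be extremal of rank $n\ge3$. By (8), $s=0$. So the right side of (10) vanishes, and both estimates used to derive it from Lemma 9 are equalities. Equality in $1-v\le-\log v$ gives $g=0$. It follows that $\chi=0$ and $h=0$.

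Both inequalities in (9) are equalities as well. Since $L$ is graded, every atom lies on a flag, so every $b_a$ is positive. Equality in Jensen's inequality makes all $b_a$ equal. Thus $L$ has $e^H=[n]$ atoms, each $b_a$ equals $q^{d_{n-1}}$, and each $[a,\hat1]$ is extremal.

The same argument applies to the dual lattice. Iterating, every interval of length $j$ has $[j]$ elements covering its bottom and $[j]$ elements covered by its top.

In an interval of length $j\ge2$, an atom $a$ is covered by $[j-1]$ elements. Each of these lies above $q$ further atoms, and no further atom is counted twice. Since $1+q[j-1]=[j]$, any two atoms of the interval are covered by their join. The dual statement holds too, so $L$ is modular.

An element of rank $j\ge1$ lies above exactly $[j]$ atoms, which is more than any smaller element does. It is therefore a join of atoms. A finite modular atomistic lattice in which every line has $q+1\ge3$ points is the subspace lattice of a projective geometry of order $q$ [3, Chapter IV]. ∎

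## E Holes of Any Dimension

In this appendix, $L$ may have any length.

Suppose a subposet $L'\subseteq L$ contains $\hat0$ and $\hat1$ and is a lattice. Then $N_m(L')\le N_m(L)$. Indeed, each maximal chain of $L'$ extends to a maximal chain of $L$, from which it is recovered by intersecting with $L'$.

### E.1 Decomposing by Coatoms

Let $n\ge3$. Order the coatoms as $x_1,\dots,x_r$, and define the lattices
$$L_i=\{\hat0,x_i\}\cup\{u:u\le x_i\wedge x_j\text{ for some }j<i\}.$$
Write $N^x=N_{n-1}([\hat0,x])$. Then $N_{n-1}(L_i)\le N^{x_i}$ and $\sum_xN^x=N_n(L)$.

**Lemma 11.** *Let $1\le j\le r$. Suppose that $j\le n-1$, or that $x_1,\dots,x_j$ lie above a common atom. Then $\beta_n(L)\le\sum_{i>j}\beta_{n-1}(L_i)$.*

*Proof.* The cones $\Delta((\hat0,x_i])$ cover $\Delta(\overline L)$, and their nonempty intersections are cones. By the Nerve Lemma [4, Theorem 10.6], the union of the first $j$ cones is homotopy equivalent to their nerve. That nerve has at most $n-1$ vertices or is a simplex, so its $\widetilde H_{n-2}$ vanishes.

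The $i$-th cone meets the union of the earlier ones in $\Delta(\overline{L_i})$. By Mayer–Vietoris, adding it raises $\dim\widetilde H_{n-2}$ by at most $\beta_{n-1}(L_i)$. ∎

**Proof of Theorem 3(a).** The proof is by induction on $n$. For $n=2$, each component of $P$ contains a maximal chain, so $N\ge\beta+1\ge2\sqrt\beta$.

Let $n\ge3$. Order the coatoms so that $N^{x_i}$ is nonincreasing, and put $c_i=\beta_{n-1}(L_i)$. By Lemma 11, $r\ge n$ and $\sum_{i\ge n}c_i\ge\beta$. Let $c=\max_{i\ge n}c_i\ge1$.

Each $c_i$ is a nonnegative integer, so induction gives $N^{x_i}\ge(n-1)!\,c_i^{1/n}$. By our ordering, $N^{x_i}\ge(n-1)!\,c^{1/n}$ for $i<n$. For $i\ge n$ we have $c_i^{1/n}\ge c_i\,c^{1/n-1}$. Summing and applying AM–GM,
$$N\ge(n-1)!\,\big((n-1)c^{1/n}+\beta c^{1/n-1}\big)\ge n!\,\beta^{1/n}.\qquad∎$$

### E.2 Few Atoms or a Light Atom

The next lemma is in the spirit of the broken-circuit counts of [6].

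**Lemma 12 (Few Atoms).** *If $L$ has $A\ge1$ atoms and $n\ge2$, then*
$$\beta_n(L)\le N_n(L)\big(1-A^{-1/(n-1)}\big)^{n-1}.$$

*Proof.* For $n=2$, the number of components of $\overline L$ is $\beta_2(L)+1$. This is at most $A$ and at most $N_2(L)$, which gives the claim.

Let $n\ge3$, and let $A_x$ be the number of atoms $a\le x$. Fix an atom $a_0$, and list the coatoms above it first. If $\overline{L_i}$ is empty, then $\beta_{n-1}(L_i)=0$. Otherwise $L_i$ has at most $A_{x_i}$ atoms. Lemma 11 and induction give
$$\beta_n(L)\le\sum_{x\not\ge a_0}N^x\big(1-A_x^{-1/(n-2)}\big)^{n-2}.$$
Averaging uniformly over $a_0$,
$$\beta_n(L)\le\sum_xN^x\Big(1-\frac{A_x}A\Big)\big(1-A_x^{-1/(n-2)}\big)^{n-2}.$$
The coefficient of $N^x$ has the form $\prod_{i=1}^{n-1}(1-t_i)$, with $t_i\in[0,1]$ and $\prod_it_i=1/A$. Two applications of AM–GM bound it by $(1-A^{-1/(n-1)})^{n-1}$. ∎

**Proof of Theorem 3(b).** Put $c=e^{-1/2}$. Define $G_n(0)=0$ and
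$$G_n(N)=N\big(1-cN^{-1/d_n}\big)^{n-1}\qquad(N\ge1).$$
Both $G_n(N)$ and $G_n(N)/N$ increase with $N$. We prove $\beta\le G_n(N)$ for all $n\ge2$, by induction on $|L|$. We may assume $\beta\ge1$. For $n=2$ we have $\beta\le N-1\le G_2(N)$, so let $n\ge3$.

**I.** Suppose some non-atom $u\in\overline L$ lies above only one atom. Choose such a $u$ minimal. That atom is then the only element of $\overline L$ strictly below $u$. So $L\setminus\{u\}$ is closed under joins, hence is a lattice. The link of $u$ in $\Delta(\overline L)$ is a cone, so deleting $u$ preserves $\beta$. Deleting $u$ does not increase $N$, and induction applies.

**II.** Otherwise, every non-atom of $\overline L$ lies above at least two atoms. So does $\hat1$, since $\beta\ge1$. For any atom $a$, every maximal chain of the lattice $L\setminus\{a\}$ is therefore maximal in $L$. With $N_a=N_{n-1}([a,\hat1])$, Mayer–Vietoris and induction give
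$$\beta\le\beta_n(L\setminus\{a\})+\beta_{n-1}([a,\hat1])\le G_n(N-N_a)+G_{n-1}(N_a).\tag{11}$$
Put $t=N^{-1/d_n}$ and $\theta=(n-1)/(n-2)$.

Suppose some atom has $N_a\le(\theta t)^{-d_{n-1}}$. Bernoulli's inequality $1-c\theta t\le(1-ct)^\theta$ gives $G_{n-1}(N_a)\le N_a(1-ct)^{n-1}$. Also $G_n(N-N_a)\le(N-N_a)(1-ct)^{n-1}$. So (11) gives $\beta\le G_n(N)$.

If there is no such atom, then $N=\sum_aN_a$ shows that the number of atoms satisfies
$$A\le N(\theta t)^{d_{n-1}}=\big(\theta^{(n-2)/2}/t\big)^{n-1}\le(ct)^{-(n-1)}.$$
Lemma 12 then gives $\beta\le N(1-ct)^{n-1}=G_n(N)$. ∎
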